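# The Optimal Leading Constant in Kullback–Leibler Aggregation of Mixtures with Vanishing Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan and Sebbar proved that a mixture of $K$ known densities can be fitted to $n$ observations with a Kullback–Leibler oracle inequality that has leading constant $1$ and remainder of order $((\log K)/n)^{1/2}$. Their components are bounded from above and away from zero. We determine what remains true, in expectation and for the worst dictionary, when only the upper bound $M\ge3$ is kept. For estimators that are mixtures of the dictionary, the smallest leading constant compatible with this remainder is exactly $2$. An explicit estimator attains it with remainder $(2M(\log K)/n)^{1/2}$. For a leading constant $C\in[1,2]$ and $K\ge (Mn)^{1/2}$, the best remainder is $(K^{2-C}M^{C-1}/n)^{1/C}$ up to factors of $\log K$, as long as this quantity is at most one. For bounded targets and dictionaries of slightly superpolynomial size or larger, we find the trade-off up to universal constants, again while the rate is at most one.

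## 1 Introduction

Let $(\mathcal X,\nu)$ be a probability space, and let $X_1,\dots,X_n$ be independent with unknown density $f^*$. A dictionary of densities $f_1,\dots,f_K$ is given. Its mixtures are
$$f_\pi=\sum_{j=1}^K\pi_jf_j,\qquad \pi\in\mathbb B_+^K=\Big\{\pi\in[0,1]^K:\sum_j\pi_j=1\Big\}.$$
The target need not be a mixture, and we write $\Delta(f^*)=\min_\pi \mathrm{KL}(f^*\|f_\pi)$. We call an estimator *proper* if it has the form $f_{\hat\pi}$ with $\hat\pi\in\mathbb B_+^K$. Maximum likelihood over the simplex, its penalized versions, Bayes predictive densities and mirror averaging are all proper. We study inequalities of the form
$$\mathbf E[\mathrm{KL}(f^*\|f_{\hat\pi})]\le C\,\Delta(f^*)+\text{remainder}.\tag{1}$$

Dalalyan and Sebbar (2018) established (1) for maximum likelihood with $C=1$ and a remainder logarithmic in $K$, assuming $0<m\le f_j\le M$. Their Section 3.3 considers $m=0$. The bound obtained there compares only with mixtures that stay above a threshold, and it contains a random term whose control is left open.

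We ask what any proper estimator can achieve against all mixtures under the sole condition
$$0\le f_j\le M,\qquad j\in[K].\tag{2}$$
The best remainder for leading constant $C$ and targets bounded by $B\le\infty$ is
$$\mathcal R_C(n,K,M,B)=\sup_{f_1,\dots,f_K}\ \inf_{\hat\pi}\ \sup_{f^*\le B,\ \Delta(f^*)<\infty}\Big\{\mathbf E[\mathrm{KL}(f^*\|f_{\hat\pi})]-C\Delta(f^*)\Big\},$$
where the first supremum is over probability spaces and dictionaries satisfying (2). Our contributions are as follows.

**(a)** The critical leading constant is $2$. With $C=2$ the remainder $(2M(\log K)/n)^{1/2}$ is attainable. With any $C<2$ the remainder is polynomially larger, already for $K=n$ and $M=B=3$.

**(b)** For $3\le M\le n$ and $K\ge(Mn)^{1/2}$, we find $1\wedge\mathcal R_C(n,K,M,\infty)$ for every $C\ge1$, up to logarithmic factors. For $C\ge2$, and for bounded targets with large dictionaries, the bounds match up to universal constants whenever the rate is at most one.

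**(c)** We extend the upper bounds to nearly sparse weights, without a compatibility condition. When components may vanish, a tail of weight $\gamma$ costs $\gamma^{1/2}$ rather than $\gamma$.

### 1.1 Related work

Kullback–Leibler risk bounds for mixtures under bounded density ratios go back to Li and Barron (1999) and Rakhlin, Panchenko and Mukherjee (2005). Our starting point is the following result.

**Theorem 1.1** (Dalalyan and Sebbar, 2018, Theorem 2.3). *Let $0<m\le f_j\le M$ and $V=M/m$. For all $\pi\in\mathbb B_+^K$ and $J\subset[K]$, the maximum likelihood estimator satisfies*
$$\mathbf E[\mathrm{KL}(f^*\|f_{\hat\pi})]\le \mathrm{KL}(f^*\|f_\pi)+(20V^3+8)\Big(\frac{\log K}n\Big)^{1/2}\|\pi_{J^c}\|_1+\frac{M^2(22V^3+3)^2|J|\log K}{n\,\kappa_\Sigma(J,3)}.$$

Here $\kappa_\Sigma(J,3)$ is a compatibility constant of the Gram matrix $\Sigma_{jl}=\int(f_j-f_0)(f_l-f_0)f^*$, where $f_0$ is a fixed centring function. It is at least the smallest eigenvalue of $\Sigma$.

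Without bounded ratios, the guarantees we know of for general dictionaries are polynomial in $K$. The universal portfolio of Cover (1991) gives (1) with $C=1$ and remainder of order $(K\log n)/n$. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) obtain the optimal rate $K/n$ for well-specified mixtures of arbitrary densities, and treat misspecification with additional logarithms. The Soft-Bayes algorithm of Orseau, Lattimore and Legg (2017) gives a remainder of order $((K\wedge V)(\log K)/n)^{1/2}$. Chong, Nguyen and Nguyen (2024) accommodate vanishing components by changing the loss.

Proper estimators are known to be suboptimal in other problems. For selection from a finite class in total variation, the optimal constant is $3$ for proper estimators and $2$ for improper ones (Bousquet, Kane and Moran, 2019). For logarithmic loss in misspecified parametric models, see Mourtada and Gaïffas (2022). In our problem the model is convex, so averaging does not remove the obstruction.

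Our first estimator adds a proximal barrier step to Soft-Bayes. Our second aggregates over a net, as in Yang and Barron (1999). The net combines Maurey's sampling argument (Pisier, 1981) with the classical optimality condition for analytic centres. The idea of localizing to a Hellinger ball and then dominating weights coordinatewise comes from Compton et al. (2026). Their covers have size $e^{O(K)}$, whereas we need size $(K/k)^{O(k)}$ for $k\ll K$.

### 1.2 Additional notation

Integrals are with respect to $\nu$. We write $[K]=\{1,\dots,K\}$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\chi^2(f\|g)=\int(f-g)^2/g$. Inequalities between vectors are coordinatewise, and $\pi_J$ is $\pi$ with the coordinates outside $J$ set to zero. The letters $c,c'$ denote positive universal constants that may change from line to line. Throughout, $n,K\ge2$ and
$$\psi=\frac{M\log K}{n},\qquad \beta=C-1,\qquad \lambda=1/\beta\quad(\text{when }C>1).$$

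Put $F=\max_jf_j$ and $\mathcal X_+=\{F>0\}$, and define the barrier
$$\Phi(\pi)=\int_{\mathcal X_+}\log(f_\pi/F)\in[-\infty,0].$$
It is concave and upper semicontinuous. Since $f_\pi\ge F\min_j\pi_j$, it is finite and differentiable at vectors with positive coordinates. At such vectors,
$$\partial_j\Phi(\pi)=\int_{\mathcal X_+}f_j/f_\pi,\qquad \sum_j\pi_j\partial_j\Phi(\pi)\le1.\tag{3}$$

### 1.3 Agenda

Section 2 states the main results. Section 3 treats sparsity and the role of the assumptions, and Section 4 lists what remains open. Upper bounds are proved in Section 5 and lower bounds in Section 6. Appendix A states the two external results that we use.

## 2 Oracle inequalities and matching lower bounds

Fix $\varepsilon,\tau>0$ and set $\eta=\varepsilon/M$. Starting from the uniform vector $\omega^1$, define
$$\pi^t=\arg\max_{\pi\in\mathbb B_+^K}\Big\{\eta\tau\,\Phi(\pi)-\sum_j\pi_j\log\frac{\pi_j}{\omega^t_j}\Big\},\qquad \omega_j^{t+1}=\pi_j^t\,\frac{1+\eta f_j(X_t)/f_{\pi^t}(X_t)}{1+\eta}.\tag{4}$$
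The estimator is $\tilde\pi=\frac1{n+1}\sum_{t=1}^{n+1}\pi^t$, which depends only on $X_1,\dots,X_n$. The second update is the Soft-Bayes step. The first is a concave program that keeps the mixture from becoming too small where no observation has yet fallen.

**Theorem 2.1.** *Assume (2), and take $\varepsilon=(2\psi)^{1/2}$ and $\tau=\varepsilon/2$. For every density $f^*$,*
$$\mathbf E[\mathrm{KL}(f^*\|f_{\tilde\pi})]\le 2\min_{\pi\in\mathbb B_+^K}\mathrm{KL}(f^*\|f_\pi)+\Big(\frac{2M\log K}{n}\Big)^{1/2}.$$

The next theorem shows that the factor $2$ is necessary and gives the cost of lowering it.

**Theorem 2.2.** *Let $3\le M\le n$, $K\ge(Mn)^{1/2}$ and $C\in[1,2]$. Put*
$$\varrho_C=\Big(\frac{K^{2-C}M^{C-1}}{n}\Big)^{1/C}.$$
*Then*
$$c\,\Big(1\wedge\frac{\varrho_C}{\log K}\Big)\le\mathcal R_C(n,K,M,\infty)\le c'\varrho_C\log K.$$
*If $K\le n$, the lower bound also holds for $\mathcal R_C(n,K,M,3)$.*

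The rate $\varrho_C$ interpolates geometrically between $K/n$ at $C=1$ and $(M/n)^{1/2}$ at $C=2$. For $K=n$ and $M=3$ it is of order $n^{-(1-1/C)}$. If $C<2$ and $K\ge n^a$ with $a>1/(2-C)$, the remainder does not even tend to zero.

The mechanism is as follows. Let the components agree except for spikes of mass about $1/K$ on $K$ disjoint cells. Let the target put mass $p$ on $k$ unknown cells, with $k$ somewhat larger than $np$. Every mixture loses about $p\log(pK)$, because it cannot increase the total mass of the spikes. A mixture fitted to the data loses a further $p\log(K/k)$, because most of the $k$ cells are unobserved. For large $K$ these two losses are equivalent.

Raising the constant above $2$ brings no further gain in order.

**Theorem 2.3.** *Let $M\ge3$, $K\ge(Mn)^{1/2}$ and $\mathcal L=\log\big(eK/(Mn)^{1/2}\big)$, and assume $M\mathcal L\le n$. For all $C\ge2$ and $B\in[3,\infty]$,*
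$$c\,(M\mathcal L/n)^{1/2}\le\mathcal R_C(n,K,M,B)\le 51\,(M\mathcal L/n)^{1/2}.$$

For bounded targets the polynomial dependence on $K$ eventually saturates, and we obtain the exact order.

**Theorem 2.4.** *Let $M,B\in[3,\infty)$, $\psi\le1$ and $C\in[1,2]$. Put*
$$r_C=\psi^{1/2}+B^{2/C-1}\Big(\frac{\psi}{\log(B/\psi^{1/2})}\Big)^{1-1/C}.$$
*Then $\mathcal R_C(n,K,M,B)\le3r_C$, and this bound is achieved by (4) with $\varepsilon=\psi/r_C$ and $\tau=2r_C$. If in addition $\log K\ge12\log(Bn)\log\log(Bn)$, then*
$$\mathcal R_C(n,K,M,B)\ge c\,(1\wedge r_C).$$

The constants are uniform in $C$. In particular, the logarithm in the denominator is part of the true rate.

## 3 Discussion of the conditions and possible extensions

### 3.1 Nearly sparse aggregation

The following counterpart of Theorem 1.1 needs neither a lower bound on the components nor a compatibility condition.

**Theorem 3.1.** *Assume (2) and put $L=\log(nK)$. There is a single proper estimator such that, for all $f^*$, $C\in[1,2]$, $\pi\in\mathbb B_+^K$ and $J\subset[K]$,*
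$$\mathbf E[\mathrm{KL}(f^*\|f_{\hat\pi})]\le C\,\mathrm{KL}(f^*\|f_\pi)+c\,\frac{(|J|+1)L}{n}+c\,\Big(\frac{K^{2-C}(\gamma M)^{C-1}L}{n}\Big)^{1/C},$$
*where $\gamma=\|\pi_{J^c}\|_1$. The last term is omitted when $\gamma=0$.*

At $C=2$ the last term is $(\gamma ML/n)^{1/2}$, whereas Theorem 1.1 is linear in $\gamma$. The square root is unavoidable, even in a well-specified model.

**Proposition 1.** *Let $\gamma\in(0,1]$, $3\le M\le\gamma n$ and $K\ge(\gamma Mn)^{1/2}$. There is a dictionary on $[0,1]$ satisfying (2) with the following property. For every estimator $\hat f$, proper or not, some target $f^*=f_\pi\le3$ with $\pi_1=1-\gamma$ satisfies*
$$\mathbf E[\mathrm{KL}(f^*\|\hat f)]\ge c\,\Big\{\gamma\wedge\Big(\frac{\gamma M}{n}\log\frac{eK}{(\gamma Mn)^{1/2}}\Big)^{1/2}\Big\}.$$

### 3.2 Positive components and well-conditioned dictionaries

The lower bound of Theorem 2.2 does not depend on exact zeros or on a degenerate Gram matrix.

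**Proposition 2.** *In the setting of Theorem 2.2, suppose that*
$$p:=\tfrac1{500}\big(1\wedge\varrho_C(\log K)^{-1/C}\big)>(M/n)^{1/2}.$$
*There are a dictionary with $M/(2K)\le f_j\le M$, a centring function $f_0$, and a finite family of targets whose Gram matrices have all eigenvalues at least $1/2$, such that every proper estimator satisfies*
$$\max_{f^*}\big\{\mathbf E[\mathrm{KL}(f^*\|f_{\hat\pi})]-C\Delta(f^*)\big\}\ge p/4.$$

This limits possible improvements of the constants in Theorem 1.1. Fix $C<2$. Suppose (1) holds with remainder $\Gamma(V)((\log K)/n)^{1/2}$ for all dictionaries with $M=3$ and $M/m\le V$. Taking $K=\lfloor V/2\rfloor$ and $n=\lfloor K^{2-C}/\log K\rfloor$ gives, for large $V$,
$$\Gamma(V)\ge c\,V^{1-C/2}/\log V.$$
So the dependence on $V$ is polynomial for every $C<2$, and by Theorem 2.1 it disappears at $C=2$.

### 3.3 Improper estimators and unbounded components

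The factor $2$ is due entirely to staying in the convex hull. Adding a small constant to the estimator removes it.

**Proposition 3.** *In the setting of Theorem 2.1, the density $\hat f=(f_{\tilde\pi}+\varepsilon/2)/(1+\varepsilon/2)$ satisfies*
$$\mathbf E[\mathrm{KL}(f^*\|\hat f)]\le\Delta(f^*)+\tfrac32(2\psi)^{1/2}.$$

Condition (2) can always be arranged. Given arbitrary densities with respect to a $\sigma$-finite measure $\nu$, put $M=\int\max_jf_j\,d\nu\le K$ and use $F\nu/M$ as the reference measure. The new densities $Mf_j/F$ satisfy (2), and finite divergences are unchanged. Theorems 2.1 and 3.1 therefore hold for every finite dictionary, with $M$ equal to the integral of its envelope.

## 4 Conclusion

The exact oracle inequalities of Dalalyan and Sebbar cannot be extended to vanishing components with a comparable remainder, whatever rule is used to choose the weights. One must either leave the convex hull or accept the leading constant $2$.

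Our lower bounds concern the worst dictionary, and all our results are in expectation. We have not closed the logarithmic gap in Theorem 2.2 for $C<2$. The estimators behind Theorems 2.2, 2.3 and 3.1 enumerate large nets and are not meant for computation.

## 5 Proofs of the upper bounds

The proofs use four lemmas, collected in Section 5.4. We may always assume that the comparator $f=f_\pi$ satisfies $\mathrm{KL}(f^*\|f)<\infty$. The observations then lie in $\mathcal X_+$ almost surely.

### 5.1 Proof of Theorem 2.1, Proposition 3 and the upper bound in Theorem 2.4

Suppose that for every value $a$ taken by $f^*$ and every $q>0$,
$$C\,(a/q)^{1/C}\le\beta+\frac a\varepsilon\log\Big(1+\frac\varepsilon q\Big)+\frac\tau q.\tag{5}$$
Insert (5) into Lemma 5.1(i) with $q=f_{\tilde\pi}$, take expectations and apply Lemma 5.2. This gives
$$\mathbf E[\mathrm{KL}(f^*\|f_{\tilde\pi})]-C\,\mathrm{KL}(f^*\|f)\le\beta+1+\tau+\psi/\varepsilon-C=\tau+\psi/\varepsilon.\tag{6}$$
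For $C=2$, Lemma 5.3(i) gives (5) with $\tau=\varepsilon/2$. Choosing $\varepsilon=(2\psi)^{1/2}$ proves Theorem 2.1.

For Theorem 2.4, write $\ell=\log(B/\psi^{1/2})\ge1$ and $\rho=r_C-\psi^{1/2}$, so that
$$\rho^C=B^{1-\beta}(\psi/\ell)^\beta.\tag{7}$$
The choice $\varepsilon=\psi/r_C$ satisfies $\varepsilon\le\psi^{1/2}\le r_C$ and $\log(B/\varepsilon)\ge\ell$. Hence
$$B^{1-\beta}\big(\varepsilon/\log(B/\varepsilon)\big)^\beta\le\rho^C/r_C^\beta\le r_C.$$
Lemma 5.3(ii) gives (5) with $\tau=2r_C$, and the right side of (6) equals $3r_C$.

For Proposition 3, put $q=f_{\tilde\pi}$. The inequalities $\log x\le x-1$ and $\log(1+y)\ge y/(1+y/2)$ give
$$\mathrm{KL}(f^*\|\hat f)-\mathrm{KL}(f^*\|f)\le\frac\varepsilon2+\int\frac{f^*f}{q+\varepsilon/2}-1\le\frac\varepsilon2+\int_{\mathcal X_+}\frac{f^*f}{\varepsilon}\log\Big(1+\frac\varepsilon q\Big)-1.$$
By Lemma 5.2 the expectation is at most $\varepsilon/2+\tau+\psi/\varepsilon=\frac32(2\psi)^{1/2}$. ∎

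### 5.2 Proof of the upper bound in Theorem 2.3

It suffices to treat $C=2$. Let $k=\lceil(Mn/\mathcal L)^{1/2}\rceil$. Then $k\le K$, $k\le2(Mn/\mathcal L)^{1/2}$ and
$$\log(2eK/k)\le\log2+\mathcal L+\tfrac12\log\mathcal L\le2\mathcal L.$$
Apply Theorem A.1 with the uniform prior on the net $\mathcal N_k$ of Lemma 5.4. The resulting estimator is proper. By Lemma 5.1(ii) with $\lambda=1$, its remainder is at most
$$\frac{39M}k+\frac{3k\log(2eK/k)}n\le51\,(M\mathcal L/n)^{1/2}.\qquad∎$$

### 5.3 Proof of Theorem 3.1 and the upper bound in Theorem 2.2

For $J\subset[K]$, $k\in[K]$, $\omega\in\mathcal N_k$ and integers $v_j\in[n]$, $j\in J\cup\{0\}$, consider the mixture proportional to
$$v_0f_\omega+\sum_{j\in J}v_jf_j.$$
Define a prior on these candidates by choosing $|J|$, $k$, $J$, $v$ and $\omega$ successively and uniformly. The negative logarithm of a prior weight is at most
$$\log(K(K+1))+|J|\log K+(|J|+1)\log n+3k\log(2eK)\le c(|J|+k)L.$$
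Let $f_{\hat\pi}$ be the estimator of Theorem A.1 for this prior.

Fix $\pi,J,k,\omega$, and put $q=\sum_{j\in J}\pi_jf_j+\gamma f_\omega$. The candidate with $v_j=1\vee\lceil n\pi_j\rceil$ and $v_0=1\vee\lceil n\gamma\rceil$ is pointwise at least $q/(1+(|J|+1)/n)$. Therefore
$$\mathbf E[\mathrm{KL}(f^*\|f_{\hat\pi})]\le\mathrm{KL}(f^*\|q)+c(|J|+k)L/n.\tag{8}$$
If $\gamma=0$, then $q=f_\pi$ and the choice $k=1$ proves the claim.

Let $\gamma>0$. Put $\rho=(K^{2-C}(\gamma M)^{C-1}L/n)^{1/C}$ and $k_*=n\rho/L$. If $k_*>K/4$, which includes the case $C=1$, apply (8) with $k=1$ and with $[K]$ in place of $J$. The remainder is $c(K+1)L/n\le c'\rho$.

Otherwise take $k=\lceil4k_*\rceil\le K$, and let $\omega\in\mathcal N_k$ be the point associated with $\pi'=\pi_{J^c}/\gamma$. The function $(x,y)\mapsto x^{1+\lambda}y^{-\lambda}$ is convex and homogeneous of degree one, hence subadditive. By (11),
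$$\int f_\pi^{1+\lambda}q^{-\lambda}\le1-\gamma+\gamma\int f_{\pi'}^{1+\lambda}f_\omega^{-\lambda}\le1+70\,\gamma MK^{\lambda-1}k_*^{-\lambda}=1+70\rho.$$
The last equality uses $k_*^{1+\lambda}=\gamma MK^{\lambda-1}n/L$. Lemma 5.1(ii), inequality (8) and the bound $kL/n\le4\rho+L/n$ complete the proof of Theorem 3.1.

For Theorem 2.2, take $J=\varnothing$ and note that $1\le L\le3\log K$ and $1/n\le\varrho_C$. ∎

### 5.4 Auxiliary results

The first lemma contains two forms of the standard change of measure inequality.

**Lemma 5.1.** *Let $f^*,f,q$ be densities such that $\mathrm{KL}(f^*\|f)<\infty$ and $f$ is at most a constant multiple of $q$. Put $D=\mathrm{KL}(f^*\|q)-C\,\mathrm{KL}(f^*\|f)$. With integrals over $\{q>0\}$,*

*(i) $D\le C\int f(f^*/q)^{1/C}-C$ for $C\ge1$;*

*(ii) $D\le\beta\big(\int f^{1+\lambda}q^{-\lambda}-1\big)$ for $C>1$.*

*Proof.* Both divergences are finite, and
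$$D=C\int f^*\log\frac{f\,(f^*/q)^{1/C}}{f^*}=\beta\int f^*\log\frac{f^{1+\lambda}q^{-\lambda}}{f^*}.$$
Apply $\log x\le x-1$ to each expression. ∎

**Lemma 5.2.** *Assume (2) and $\Delta(f^*)<\infty$. For every $\pi\in\mathbb B_+^K$, the estimator defined by (4) satisfies*
$$\mathbf E\int_{\mathcal X_+}f_\pi\Big\{\frac{f^*}\varepsilon\log\Big(1+\frac\varepsilon{f_{\tilde\pi}}\Big)+\frac\tau{f_{\tilde\pi}}\Big\}\le1+\tau+\frac\psi\varepsilon.$$

*Proof.* Write $q_t=f_{\pi^t}$, and suppose inductively that $\omega^t$ has positive coordinates. The objective in (4) is strictly concave and upper semicontinuous, so it has a unique maximizer. This maximizer has positive coordinates, because $\Phi$ is concave and $-x\log x$ has infinite slope at zero.

The Lagrange condition reads $\log(\pi_j^t/\omega_j^t)=\eta\tau\,\partial_j\Phi(\pi^t)-z$ for some real $z$. Multiply by $\pi_j^t$ and sum over $j$. The left side becomes a relative entropy, so (3) gives $z\le\eta\tau$. Thus
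$$\log\frac{\pi_j^t}{\omega_j^t}\ge\eta\tau\Big(\int_{\mathcal X_+}\frac{f_j}{q_t}-1\Big).$$
For $u\in[0,1]$ and $y\ge0$ we have $\log(1+uy)\ge u\log(1+y)$. Taking $u=f_j(X_t)/M$ and $y=\varepsilon/q_t(X_t)$ gives
$$\log\frac{\omega_j^{t+1}}{\pi_j^t}\ge\eta\Big\{\frac{f_j(X_t)}\varepsilon\log\Big(1+\frac\varepsilon{q_t(X_t)}\Big)-1\Big\}.$$

Introduce an additional independent observation $X_{n+1}$ and add both inequalities over $t\le n+1$. The left sides telescope to $\log(\omega_j^{n+2}/\omega_j^1)\le\log K$. Since $X_t$ is independent of $q_t$,
$$\frac1{n+1}\sum_{t=1}^{n+1}\mathbf E\int_{\mathcal X_+}f_j\Big\{\frac{f^*}\varepsilon\log\Big(1+\frac\varepsilon{q_t}\Big)+\frac\tau{q_t}\Big\}\le1+\tau+\frac{\log K}{\eta(n+1)}.$$
The expression in braces is convex in $q_t$. Apply Jensen's inequality in $t$, then average over $j$ with weights $\pi_j$. ∎

**Lemma 5.3.** *Inequality (5) holds for all $q>0$ in each of the following cases:*

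*(i) $C=2$, $a\ge0$ and $\tau\ge\varepsilon/2$;*

*(ii) $C\in[1,2]$, $0\le a\le B$, $L:=\log(B/\varepsilon)\ge1$ and $\tau\ge\varepsilon\vee2\tau_0$, where $\tau_0=B^{1-\beta}(\varepsilon/L)^\beta$.*

*Proof.* Put $y=\varepsilon/q$ and $w=y/\log(1+y)$, so that $1<w\le1+y/2$. After multiplication by $q$, inequality (5) becomes
$$T:=Ca^{1/C}q^{\beta/C}-\beta q-a/w\le\tau.$$
If $\beta=0$, then $T\le B=\tau_0$. Let $\beta>0$. The weighted arithmetic–geometric mean inequality, applied to $a/w$ and $qw^\lambda$, gives
$$T\le\beta q(w^\lambda-1).\tag{9}$$
For $\beta=1$ this is at most $qy/2=\varepsilon/2$, which proves (i).

For (ii), let $W=(BL/\varepsilon)^\beta$. Then $\tau_0=B/W$ and $\log W\ge\beta L$. Since $y=w\log(1+y)\ge w\log w$, we have $q\le\varepsilon/(w\log w)$.

If $w\ge W$, then $q\le\varepsilon/(\beta WL)=B/(\beta W^{1+\lambda})$. Consequently
$$T\le CB^{1/C}q^{\beta/C}\le C\beta^{-\beta/C}\tau_0\le2\tau_0,$$
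where the last step is the same mean inequality applied to $1$ and $1/\beta$.

If $w\le W$, then (9) gives
$$T\le\frac{\beta\varepsilon(w^\lambda-1)}{w\log w}=\varepsilon\int_0^1w^{\lambda u-1}\,du.$$
The right side is convex in $\log w$. It equals $\varepsilon$ at $w=1$, and it is at most $\varepsilon W^\lambda/(WL)=\tau_0$ at $w=W$. Hence $T\le\varepsilon\vee\tau_0$. ∎

The last lemma is a version of Maurey's lemma for the $\chi^2$ divergence, with centres inside the convex hull. Sampling alone does not suffice, since a sampled mixture may vanish where $f_\pi$ does not.

**Lemma 5.4.** *Assume (2). For each $k\in[K]$ there is a set $\mathcal N_k\subset\mathbb B_+^K$ with $\log|\mathcal N_k|\le3k\log(2eK/k)$ such that every $\pi\in\mathbb B_+^K$ admits $\omega\in\mathcal N_k$ with*
$$\chi^2(f_\pi\|f_\omega)\le39M/k\qquad\text{and}\qquad\pi\le(4K/k)\,\omega.\tag{10}$$
*For this $\omega$ and every $\lambda\ge1$,*
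$$\int f_\pi^{1+\lambda}f_\omega^{-\lambda}\le1+70\,\frac Mk\Big(\frac{4K}k\Big)^{\lambda-1}.\tag{11}$$

*Proof.* **Cells.** Let $\mathcal G$ be the set of weight vectors whose coordinates are multiples of $1/k$. If $g\in\mathcal G$ is the empirical distribution of $k$ independent indices drawn from $\pi$, then pointwise
$$\mathbf E(f_g-f_\pi)^2\le\frac1k\sum_j\pi_jf_j^2\le\frac{Mf_\pi}k.\tag{12}$$
Moreover $f_g=0$ wherever $f_\pi=0$, and $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$. Hence $\mathbf EH^2(f_\pi,f_g)\le M/k$. It follows that the simplex is covered by the cells
$$\mathcal C_g=\{\pi\in\mathbb B_+^K:H^2(f_\pi,f_g)\le M/k\},\qquad g\in\mathcal G.$$
Each cell is compact and convex, and it contains vectors with positive coordinates.

**Centres.** Let $a=a(g)$ maximize $\Phi(a)+K^{-1}\sum_j\log a_j$ over $\mathcal C_g$. Its coordinates are positive. For every $\pi\in\mathcal C_g$, the first-order condition, (3) and the triangle inequality give
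$$\int_{\mathcal X_+}\frac{f_\pi}{f_a}+\frac1K\sum_j\frac{\pi_j}{a_j}\le2,\qquad H^2(f_\pi,f_a)\le\frac{4M}k.\tag{13}$$

**A second sample.** Fix $\pi$ and a cell containing it. Define
$$z_j=\Big\lfloor\frac{k\pi_j}{2Ka_j}\Big\rfloor,\qquad u_j=\frac{2K}k\,a_jz_j.$$
Then $0\le\pi-u\le(2K/k)a$, and $\sum_jz_j\le k$ by (13). Let $g'\in\mathcal G$ be the empirical distribution of $k$ independent indices drawn from $(\pi-u)/(1-\|u\|_1)$. If $u=\pi$, take any $g'\in\mathcal G$. Set
$$b=u+(1-\|u\|_1)g',\qquad\omega=(a+b)/2.$$
For every outcome, $\pi\le b+(2K/k)a\le(4K/k)\omega$.

The vector $\omega$ is determined by $(g,z,g')$. Each of these three objects takes at most $\binom{K+k}k\le(2eK/k)^k$ values. Let $\mathcal N_k$ be the set of all vectors $\omega$ that can arise.

**The divergence.** Write $f=f_\pi$ and $q=f_\omega$. As in (12), we have $\mathbf E(f_b-f)^2\le Mf/k$ and $\mathbf EH^2(f,f_b)\le M/k$. At a point of $\mathcal X_+$ where $q\ge f/4$, convexity of $q\mapsto(\sqrt f-\sqrt q)^2$ gives
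$$\frac{(f-q)^2}q\le9(\sqrt f-\sqrt q)^2\le\frac92\Big\{(\sqrt f-\sqrt{f_a})^2+(\sqrt f-\sqrt{f_b})^2\Big\}.$$
At a point where $q<f/4$, we have $f_b<f/2$ and $q\ge f_a/2$. There,
$$\frac{(f-q)^2}q\le\frac{2f^2}{f_a}\le\frac{8(f-f_b)^2}{f_a}.$$
The centre $a$ was fixed before $g'$ was drawn, so (13) yields
$$\mathbf E\chi^2(f\|q)\le\frac92\cdot\frac{5M}k+\frac{8M}k\int_{\mathcal X_+}\frac f{f_a}\le\frac{39M}k.$$
Some outcome therefore satisfies (10).

Finally, put $A=4K/k\ge4$. For $\lambda\ge1$ the second derivative of $x^{1+\lambda}$ is nondecreasing. By Taylor's formula, so is the ratio
$$\frac{x^{1+\lambda}-1-(1+\lambda)(x-1)}{(x-1)^2}.$$
On $[0,A]$ this ratio is therefore at most $A^{1+\lambda}/(A-1)^2\le\frac{16}9A^{\lambda-1}$. Substituting $x=f/q$ and integrating against $q$ proves (11). ∎

## 6 Proofs of the lower bounds

In this section $\nu$ is Lebesgue measure on $[0,1]$. We call $[0,1/2)$ the left half and $[1/2,1]$ the right half. A dictionary with fewer than $K$ elements is completed by repetition.

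### 6.1 The well-specified bound

*Proof of Proposition 1.* Put $k_0=(\gamma Mn)^{1/2}$ and $\mathcal L=\log(eK/k_0)$, and define
$$h=\lfloor M/3\rfloor,\qquad d=1\vee\big\lfloor(\gamma n/(M\mathcal L))^{1/2}\big\rfloor,\qquad k=hd,\qquad Q=\lfloor(K-1)/k\rfloor.$$
Since $k\le k_0/3$ and $K\ge3$, we have $Q\ge\lfloor2K/k_0\rfloor\ge2\vee(K/k_0)$. Hence $\log Q\ge\mathcal L/3$.

Split the left half into $h$ equal intervals, and assign $d$ of the indices $i\in[k]$ to each. Write $I_i$ for the interval assigned to $i$. Choose pairwise orthogonal functions $\phi_{il}$, $i\in[k]$, $l\in[Q]$, that have mean zero, take values $\pm1$ on $I_i$ and vanish elsewhere. With $\alpha=1/60$, the dictionary consists of $f_1=2\cdot\mathbf 1_{[1/2,1]}$ and the densities $2h(\mathbf 1_{I_i}+\alpha\phi_{il})$.

For $z\in[Q]^k$, let $g_z$ be the mixture with weight $1-\gamma$ on $f_1$ and weight $\gamma/k$ on each element $(i,z_i)$. On the left half,
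$$g_z=2\gamma+\frac{2\alpha\gamma}d\sum_i\phi_{iz_i}\in[\gamma,3\gamma].$$
If $z$ and $z'$ differ in $\delta$ coordinates, then $\int(g_z-g_{z'})^2=4\alpha^2\gamma^2\delta/(dk)$.

A Hamming ball of radius $k/4$ has at most $e^{0.57k}(Q-1)^{k/4}$ points. Greedy selection gives a set $\Omega\subset[Q]^k$ with pairwise distances at least $k/4$ and $\log|\Omega|\ge(k/6)\log Q$. For distinct $z,z'\in\Omega$,
$$H^2(g_z,g_{z'})\ge\frac{\alpha^2\gamma}{12d},\qquad\mathrm{KL}(g_z\|g_{z'})\le\chi^2(g_z\|g_{z'})\le\frac{4\alpha^2\gamma}d.$$
Also $n\gamma/d\le4dM\mathcal L\le24k\mathcal L\le432\log|\Omega|$. Thus $n\,\mathrm{KL}(g_z\|g_{z'})\le\frac12\log|\Omega|$.

The events $\{H^2(g_z,\hat f)<\alpha^2\gamma/(48d)\}$, $z\in\Omega$, are disjoint. By Theorem A.2, one of them fails with probability at least $1/(2e+1)$ under the corresponding $g_z$. Since $\mathrm{KL}\ge H^2$, the risk at that target is at least
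$$c\gamma/d\ge c\,\{\gamma\wedge(\gamma M\mathcal L/n)^{1/2}\}.\qquad∎$$

These targets have $\Delta(f^*)=0$. Taking $\gamma=1$, we obtain for $3\le M\le n$, $K\ge(Mn)^{1/2}$, $B\ge3$ and every $C$,
$$\mathcal R_C(n,K,M,B)\ge c\,\Big\{1\wedge\Big(\frac Mn\log\frac{eK}{(Mn)^{1/2}}\Big)^{1/2}\Big\}.\tag{14}$$
This proves the lower bound in Theorem 2.3.

### 6.2 The misspecified construction

We encode the support of the target by random linear maps. A block with $d$-dimensional inputs then reveals almost none of its support until it has received about $d$ observations.

**Lemma 6.1.** *Let $M\ge3$, $C\ge1$, and let $k,d,t$ be positive integers. Put $R=2^t$ and $s=M/(2kR)$. Suppose that $kR^d\le K$, $s\le p<1$ and $B\ge2\vee2pR$. Then*
$$\mathcal R_C(n,K,M,B)\ge p\,\big\{(1-\theta)\log R-\beta\log(p/s)\big\},\qquad\theta=\frac{e^{np/k}-1}{2^d-1}.\tag{15}$$

*Proof.* Divide the left half into equal intervals $I(b,u,v)$, indexed by $b\in[k]$, $u\in\mathbb F_2^d\setminus\{0\}$ and $v\in\mathbb F_2^t$. For each block $b$ and each linear map $\sigma:\mathbb F_2^d\to\mathbb F_2^t$, define
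$$f_{b,\sigma}=M\sum_u\mathbf 1_{I(b,u,\sigma u)}+2(1-s)\mathbf 1_{[1/2,1]}.$$
These are $kR^d$ densities bounded by $M$. Each gives mass $s$ to the left half. The targets are indexed by $k$ linear maps $\sigma_1,\dots,\sigma_k$:
$$f^*=2pR\sum_{b,u}\mathbf 1_{I(b,u,\sigma_bu)}+2(1-p)\mathbf 1_{[1/2,1]}.$$

Let $w^*$ and $w_\pi$ be the laws of the label $(b,u,v)$ under $f^*$ and $f_\pi$, conditionally on the left half. Then
$$\mathrm{KL}(f^*\|f_\pi)=\Delta_0+p\,\mathrm{KL}(w^*\|w_\pi),\qquad\Delta_0=p\log\frac ps+(1-p)\log\frac{1-p}{1-s}.\tag{16}$$
Equal weights on the $k$ elements $(b,\sigma_b)$ give $w_\pi=w^*$. Hence $\Delta(f^*)=\Delta_0\le p\log(p/s)$.

Now draw the maps $\sigma_b$ independently and uniformly. An observation in the left half reveals a pair $(b,u)$, whose law does not depend on the maps, together with the value $\sigma_bu$. The sample carries no other information on the maps.

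Call $(b,u)$ *free* if $u$ lies outside the span of the inputs observed in block $b$. Given the sample, $\sigma_bu$ is uniform on $\mathbb F_2^t$ if $(b,u)$ is free, and it is determined otherwise. Let $\bar w$ be the posterior mean of $w^*$. On the support of $w^*$, the ratio $w^*/\bar w$ equals $R$ at free pairs and $1$ at the others. For any probability vector $\hat w$ computed from the sample,
$$\begin{aligned}\mathbf E[\mathrm{KL}(w^*\|\hat w)\mid\text{sample}]&=\mathbf E[\mathrm{KL}(w^*\|\bar w)\mid\text{sample}]+\mathrm{KL}(\bar w\|\hat w)\\&\ge(\text{fraction of free pairs})\cdot\log R.\end{aligned}$$

If block $b$ receives $T_b$ observations, at most $2^{T_b}-1$ of its $2^d-1$ pairs are not free. Since $\mathbf E2^{T_b}=(1+p/k)^n\le e^{np/k}$, we obtain
$$\mathbf E[\mathrm{KL}(w^*\|\hat w)]\ge(1-\theta)\log R.\tag{17}$$
Combining (16) and (17), and bounding the maximum over targets below by the average, proves (15). ∎

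### 6.3 Proof of the lower bound in Theorem 2.2

Put $L=\log K\ge1$, $\rho=\varrho_CL^{-1/C}\ge\varrho_C/L$ and $p=(1\wedge\rho)/500$. If $p\le(M/n)^{1/2}$, the claim follows from (14). Assume therefore that $p>(M/n)^{1/2}$.

Take $d=1$ and $k=\lceil npL\rceil\le2npL$. Let $R=2^t$, $t\in\mathbb Z$, be the power of two in $(K/(2k),K/k]$. Then
$$\frac M{2K}\le s<\frac MK\le\Big(\frac Mn\Big)^{1/2}<p,$$
and
$$R\Big(\frac sp\Big)^\beta\ge\frac K{4npL}\Big(\frac M{2Kp}\Big)^\beta\ge\frac{\rho^C}{8p^C}\ge\frac{500}8>e^4.$$
In particular $t\ge1$. Moreover $\theta\le e^{1/L}-1\le2/L$, so $\theta\log R\le2$. The right side of (15) is thus at least $2p$.

If $K\le n$, then $2pR\le2K/(nL)\le2$, so the targets are bounded by $2$. ∎

### 6.4 Proof of the lower bound in Theorem 2.4

Put $\Lambda=\log(Bn)$. Since $\psi\le1$ forces $n\ge3$, we have $\Lambda>2$. The assumptions then imply $K\ge n^2$, $M\le n$ and $\psi\ge1/n$. By (14), $\mathcal R_C\ge c\psi^{1/2}$.

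Let $\ell$ and $\rho$ be as in (7), and put $\rho'=1\wedge\rho$. It remains to prove $\mathcal R_C\ge c\rho'$ when $\rho'>100\psi^{1/2}$. Let $R$ be the power of two in $[25B/\rho',50B/\rho')$, and set
$$p=\frac B{2R},\qquad d=\Big\lfloor\frac{\log K}{2\log R}\Big\rfloor,\qquad k=\Big\lceil\frac{3np}d\Big\rceil.$$
Then $\psi^{1/2}<\rho'/100<p\le\rho'/50$ and $1\le\log R\le\ell\le\Lambda$. The assumption on $K$ gives
$$d\ge\frac{\log K}{4\log R}\ge3\log\Lambda.$$
Since $k\le n\le K^{1/2}$ and $R^d\le K^{1/2}$, we have $kR^d\le K$.

Next, $3np/d\ge6Mp/\psi\ge M$. Therefore
$$M\le k\le6np/d\le24Mp\ell/\psi\le M\rho'\ell/\psi.$$
It follows that $p/s=Bk/M\ge1$ and, by (7),
$$(p/s)^\beta\le(B\rho'\ell/\psi)^\beta=B(\rho')^\beta/\rho^C\le B/\rho'\le R/25.$$
Finally,
$$\theta\le\frac{e^{d/3}-1}{2^d-1}\le e^{d/3}2^{-d}\le e^{-d/3}\le\frac1\Lambda,$$
so $\theta\log R\le1$. Lemma 6.1 gives $\mathcal R_C\ge p(\log25-1)\ge\rho'/50$. ∎

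### 6.5 Proof of Proposition 2

Use the dictionary and targets of Section 6.3, for which $pk\ge np^2\ge3$ and $s\ge M/(2K)$. Modify the $K$ components as follows. On the left half, replace $f_j$ by $f_j/2+s$. On the right half, replace it by $2(1-s)(1+\xi_j/2)$, where the $\xi_j$ are pairwise orthogonal, $\pm1$-valued and of mean zero on that half. The masses of the two halves are unchanged, and the new components lie in $[s,M]$.

With $f_0=2(1-s)\mathbf 1_{[1/2,1]}$, integration over the right half alone gives
$$v^\top\Sigma v\ge(1-p)(1-s)^2\|v\|_2^2\ge\tfrac12\|v\|_2^2.$$

Decomposition (16) acquires a third, nonnegative term from the right half. Since (17) holds for every $\hat w$, the average risk of any proper estimator is still at least $\Delta_0+p(1-\theta)\log R$.

Consider now equal weights on the $k$ elements $(b,\sigma_b)$. They give $w_\pi\ge w^*/2$. On the right half, their conditional density relative to the uniform law is $1+\xi$, where $|\xi|\le1/2$ and $\xi$ has mean square $1/(4k)$. Bounding $\mathrm{KL}$ by $\chi^2$ on that half gives
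$$\Delta(f^*)\le\Delta_0+p\log2+\frac1{2k}.$$
As $C\le2$, the lower bound $2p$ of Section 6.3 decreases by at most $2p\log2+1/k\le p(2\log2+1/3)$. What remains is at least $p/4$. ∎

## Appendix A: Two standard results

**Theorem A.1** (progressive mixture rule; Catoni, 1997; Yang, 2000). *Let $q_1,\dots,q_N$ be densities, and let $w_1,\dots,w_N$ be positive weights summing to one. There is an estimator $\hat f$ with values in the convex hull of the $q_i$ such that, for every $f^*$,*
$$\mathbf E[\mathrm{KL}(f^*\|\hat f)]\le\min_i\Big\{\mathrm{KL}(f^*\|q_i)+\frac{\log(1/w_i)}{n+1}\Big\}.$$

The estimator is the average of the Bayes predictive densities based on the first $0,1,\dots,n$ observations. No boundedness is required.

**Theorem A.2** (Birgé's lemma; Massart, 2007, Corollary 2.18). *Let $P_1,\dots,P_N$, $N\ge2$, be probability measures, and let $A_1,\dots,A_N$ be disjoint events. Then*
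$$\min_iP_i(A_i)\le\frac{2e}{2e+1}\vee\frac{\max_{i,j}\mathrm{KL}(P_i\|P_j)}{\log N}.$$
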